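# Initial Configurations of Vicious Walkers and the Exact Range of Local GOE Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ vicious walkers in the diffusion scaling limit, that is, Brownian motions started from arbitrary distinct points and conditioned not to meet up to time $t$. For fixed $n$ and $t\to\infty$, Katori and Tanemura identified the rescaled end points with the eigenvalues of the Gaussian orthogonal ensemble (GOE). We determine how far the local form of this law extends when $n\to\infty$. Let $\theta$ be the average of the initial gaps, measured in units of $\sqrt t$ and truncated at one. The normalized gaps between end points approach the bulk GOE law in total variation, in windows of every fixed length and at all but $o(n)$ of the walkers, if and only if $\theta\to0$. No regularity of the initial configuration is assumed. Necessity follows from a lower bound valid for every $n$: when $k\theta^2$ is large, at least $\theta n/4-k$ of the windows of $k$ consecutive gaps are at total variation distance nearly one from the GOE law.

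PACS numbers: 05.40.-a, 02.50.Ey, 02.10.Yn

---

Vicious walkers entered statistical mechanics with Fisher's study of wetting and melting [1], and their enumeration was later connected with symmetric functions [2]. Katori and Tanemura [3] took the diffusion scaling limit and expressed the dependence on the starting points by a Schur function. They showed that, for a fixed number $n$ of walkers, this dependence disappears as $t\to\infty$ and the eigenvalue law of the GOE remains. For fixed $n$ the same limit is now known for general random walks [4] and for certain inhomogeneous Markov chains [5]. For $n\to\infty$, Pfaffian methods give GOE statistics when the walkers start from adjacent sites or from a single point [6]. Bulk universality for more general initial data has been proved, under regularity assumptions on their density, for Dyson's Brownian motion [7], for walks conditioned never to meet [8], and for nonintersecting bridges [9]. Those theorems do not cover free end points, whose law combines the level repulsion of the orthogonal class with an integral over the unitary group.

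In this Letter we give a necessary and sufficient condition on $n$, $t$ and the initial configuration for the end points to have the local statistics of the GOE at almost every walker. We also prove a lower bound which limits the number of consecutive walkers that can share these statistics. No Pfaffian formula is needed. The Schur function factor enters only through its symmetry, its convexity and a bound on its gradient.

The model is defined as follows. Let $X_1,\dots,X_n$ be standard Brownian motions started from deterministic points $x_1<\dots<x_n$ and conditioned not to meet during $[0,t]$. The end points $Y_i=X_i(t)$ have density proportional to [3]
$$
{\bf 1}\{y_1<\dots<y_n\}\,e^{-|y|^2/2t}\det_{1\le i,j\le n}\big(e^{x_jy_i/t}\big).\tag{1}
$$
We put $G_i=Y_{i+1}-Y_i$, $m_i=EG_i$, $\Delta(y)=\prod_{i<j}(y_j-y_i)$, and
$$
\theta=\frac1n\sum_{i=1}^{n-1}\min\Big\{1,\frac{x_{i+1}-x_i}{\sqrt t}\Big\}.
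$$
The ordered GOE eigenvalues have density proportional to $\Delta(y)e^{-|y|^2/2}$.

We use two known facts about the bulk of the GOE. First, near any interior point of the semicircle, the eigenvalues rescaled to unit density converge in law to a stationary simple point process, ${\rm Sine}_1$, which has correlation functions of all orders [10]. Second, for smooth compactly supported $\varphi\not\equiv0$, as $k\to\infty$ [11],
$$
\sum_{p\in{\rm Sine}_1}\varphi(p/k)-k\int\varphi\ \Longrightarrow\ \text{a nondegenerate Gaussian law}.\tag{2}
$$
Let $\dots<S_{-1}<S_0=0<S_1<\cdots$ be the points of ${\rm Sine}_1$ under its Palm measure, and let $\gamma_j=S_{j+1}-S_j$. The sequence $\gamma$ is stationary with mean one, and its finite-dimensional marginals have densities. By (2) and the ergodic theorem, $S_j/j\to1$ almost surely. For $1\le i\le n-k$ define
$$
D_{i,k}=d_{\rm TV}\big((G_i,\dots,G_{i+k-1})/m_i,\ (\gamma_0,\dots,\gamma_{k-1})\big),
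$$
where $d_{\rm TV}\in[0,1]$ is the total variation distance between the laws.

**Theorem.**

*(A) For every $\varepsilon>0$ there is $K_\varepsilon$ such that, for all $n,x,t$ and all $k\ge K_\varepsilon\theta^{-2}$,*
$$
\#\{i:D_{i,k}\ge1-\varepsilon\}\ \ge\ \theta n/4-k.\tag{3}
$$

*(B) Let $n\to\infty$, with $x$ and $t$ depending on $n$ in any way. Then*
$$
\frac1n\sum_{i=1}^{n-k}D_{i,k}\to0\ \text{ for every fixed }k
\quad\Longleftrightarrow\quad\theta\to0.\tag{4}
$$

For the configuration $x_i=i-1$ singled out in [3], the condition is just $t\to\infty$, however slowly compared with $n$. In general $\sqrt t\gg(x_n-x_1)/n$ is sufficient, and $o(n)$ of the initial gaps may then be enlarged arbitrarily. The starting points need not have a limiting density, which is why the final gaps are normalized by their own means.

Sufficiency rests on a lemma about perturbations of the Vandermonde determinant. On positive sequences define the metric
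$$
\rho(g,g')=\sum_{j\ge0}2^{-j-1}\min\{1,|\log(g_j/g_j')|\}.
$$
Let $W$ be the corresponding distance between laws, namely the infimum of $E\rho$ over couplings. It metrizes weak convergence, is jointly convex, and is at most $d_{\rm TV}$. Set $G_j=1$ for $j\ge n$ and
$$
\delta_i=\inf_\Lambda W\big((G_{i+j})_{j\ge0},(\Lambda\gamma_j)_{j\ge0}\big),
$$
where $\Lambda$ runs over positive random variables independent of $\gamma$.

**Key lemma.** *Let $Y_1<\dots<Y_n$ have density proportional to $\Delta(y)e^{V(y)}$, where $V=V_n$ is smooth on ${\bf R}^n$. Suppose that, as $n\to\infty$,*
$$
E[Y_n-Y_1]\cdot E\sum_{i=1}^{n-1}\big|\partial_{i+1}V(Y)-\partial_iV(Y)\big|=o(n^2).\tag{5}
$$
*Then $n^{-1}\sum_i\delta_i\to0$.*

The proof is given after we have applied the lemma. It borrows from Bourgade, Erdős and Yau [12] the idea of conditioning on the particles outside a block, and from Erbar, Huesmann and Leblé [13] the use of displacement convexity to compare log-gases. One step is a uniqueness statement for an infinite log-gas. Uniqueness for the Dobrushin–Lanford–Ruelle equations of [14] was recently proved by Assiotis and by Chabredier and Leblé [15]; see also [16]. We need a variant in which the center of mass of each block is frozen, and we prove it directly.

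We begin with three properties of the walkers. By Brownian scaling we take $t=1$ from now on. The letter $C$ denotes absolute constants.

First, the density of $Y$ is proportional to $e^{-|y-x|^2/2}$ times the probability that independent bridges from $x$ to $y$ do not meet. This probability is log-concave in $y$ by Prékopa's theorem. Hence $Y$ is log-concave, and the Brascamp–Lieb inequality [17] gives
$$
{\rm Var}\sum_ia_iY_i\le\sum_ia_i^2.\tag{6}
$$

Second, there are two monotonicity properties, known for bridges [18]. Raising the starting points raises all paths stochastically, and enlarging the initial gaps enlarges all gaps stochastically. To check them with free ends, discretize time into $N$ steps, fix $X(0)=x$, and consider the Gibbs measure with energy
$$
\frac N2\sum_{i,l}\big(X_i(l)-X_i(l-1)\big)^2+\frac\kappa2\sum_{i,l}\min\{G_i(l),0\}^2,
$$
where $G_i(l)=X_{i+1}(l)-X_i(l)$. Let $h(r)=\kappa\min\{r,0\}$, and let ${\cal L}$ be the second difference in $l$, with reflection at $l=N$. Under the Langevin dynamics the drifts of $X_i$ and $G_i$ are
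$$
N{\cal L}X_i+h(G_i)-h(G_{i-1}),\qquad
N{\cal L}G_i+h(G_{i+1})-2h(G_i)+h(G_{i-1}),
$$
with nonexistent gaps omitted. Each drift is Lipschitz and nondecreasing in all the other variables of its system, including the data at $l=0$. Two solutions driven by the same noise therefore stay ordered, and so the equilibrium laws are ordered. Letting $\kappa\to\infty$ and then $N\to\infty$ proves both properties.

Third,
$$
E\max_{i,\,\tau\le1}|X_i(\tau)|\le\max_i|x_i|+C\sqrt n.\tag{7}
$$
Indeed, compare with starting points that merge at $x_n$ from above. By [3], $Y_n-x_n$ is stochastically smaller than the largest GOE eigenvalue, and the same holds for $x_1-Y_1$. Given $Y$, the paths are distributed as the eigenvalues of a Hermitian Brownian motion $H$ started from ${\rm diag}(x)$, conditioned on $H(1)$ having spectrum $Y$ [19]. The bridge $H(\tau)-(1-\tau)H(0)-\tau H(1)$ is independent of $H(1)$. Its maximal operator norm, like the norm of a GOE matrix, has mean $O(\sqrt n)$. This gives (7).

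Now we deduce the sufficiency in (4) from the key lemma. By the Harish-Chandra–Itzykson–Zuber formula [20], (1) is proportional to $\Delta e^V$ with
$$
V(y)=F(y)-\frac{|y|^2}2,\qquad
F(y)=\log\int_{U(n)}\exp\Big(\sum_{i,j}y_ix_j|U_{ij}|^2\Big)dU.
$$
The function $F$ is symmetric and convex, and each $\partial_iF$ is an average of the $x_j$. Therefore
$$
x_1\le\partial_1F\le\dots\le\partial_nF\le x_n\qquad(y_1<\dots<y_n).
$$
Together with (7), this bounds both factors in (5) by $C(x_n-x_1+\sqrt n)$. The lemma thus gives
$$
\omega(\eta):=\sup\Big\{\frac1n\sum_i\delta_i:\ x_n-x_1+1\le\eta n\Big\}\to0\qquad(\eta\to0),\tag{8}
$$
where the supremum is over $n$ and $x$.

To allow large initial gaps we cut the system into clusters. Fix $B\ge4$. Suppose that, for every $l$, the $l$th starting point from the right is at most $u-Bl^{2/3}$. We claim that
$$
P(\text{some walker reaches }u)\le C/B.\tag{9}
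$$
Take $u=0$. By monotonicity we may move the walkers with $8^j\le l<8^{j+1}$ to distinct points of $[-B4^j,-B4^j+1]$. Run these groups as independent vicious systems. By (7), the probability that some group $j$ leaves $(-\frac32B4^j,-\frac12B4^j)$ is at most $\sum_jC8^{j/2}/(B4^j)\le C/B$. The intervals are disjoint, so conditioning the groups not to meet can only increase the probability that all of them stay inside. This proves (9).

For a general configuration let
$$
{\cal A}=\big\{u:\ \#\{i:|x_i-u|\le Bl^{2/3}\}\ge l\ \text{ for some integer }l\ge1\big\}.
$$
This is a finite union of compact intervals, and it contains each $[x_i-B,x_i+B]$. Call the starting points in one component a cluster. Choose a point just outside the component on each side. Run the cluster, the walkers to its left, and the walkers to its right as three independent vicious systems. By (9) and its mirror image, no walker reaches either chosen point, except with probability $C/B$. Hence the law of the cluster within the full system is within $C/B$ in total variation of its law in isolation.

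By the Vitali covering lemma, ${\cal A}$ is covered by the threefold enlargements of $N$ disjoint intervals of lengths $2Bl_1^{2/3},\dots,2Bl_N^{2/3}$, where the $j$th interval contains at least $l_j\ge1$ starting points. Picking a starting point in every second interval shows that $N\le2(n\theta+1)$. Since $\sum l_j\le n$, Hölder's inequality gives
$$
|{\cal A}|\le6Bn\,(2\theta+2/n)^{1/3}.
$$
The clusters that violate the condition in (8) contain at most $|{\cal A}|/\eta$ walkers in all. Each other cluster has at least $1/\eta$ walkers, and the gaps beyond its right end change its sum of $\delta_i$ by at most $2$. Consequently
$$
\frac1n\sum_i\delta_i\le\omega(\eta)+2\eta+\frac CB+\frac{6B}{\eta}\Big(2\theta+\frac2n\Big)^{1/3}.
$$
If $\theta\to0$, we let $n\to\infty$, then $\eta\to0$ and $B\to\infty$, and obtain $n^{-1}\sum_i\delta_i\to0$.

It remains to remove the random scale $\Lambda$. It suffices to show that $D_{i,k}\to0$ along any sequence of labels with $\delta_i\to0$ and $n-i\to\infty$. The variables $G_i/m_i$ are positive and log-concave with mean one. They are therefore uniformly integrable, and their limit laws have no atom at zero [17]. So along a subsequence
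$$
(G_{i+j}/m_i)_{j\ge0}\Longrightarrow\Lambda\gamma,
$$
where $\Lambda>0$ is independent of $\gamma$ and $E\Lambda=1$. The finite-dimensional marginals of $\Lambda\gamma$ are log-concave. In particular, $\Lambda$ and $\gamma_0$ have all moments.

The vector $(\gamma_j-\gamma_{j-1})_{j=1}^l$ is centered and has a density. Let $Z_l$ be a linear image of it such that $\Lambda Z_l$ has identity covariance. Klartag's thin-shell theorem [21] says that the norm of a centered log-concave vector in ${\bf R}^l$ with identity covariance, divided by $\sqrt l$, tends to one in probability, uniformly over such vectors. Thus
$$
\log\Lambda+\log(|Z_l|/\sqrt l)\to0\quad\text{in probability}.
$$
The two terms are independent, so $\Lambda$ is constant, and $\Lambda=1$. Finally, weak convergence of log-concave densities to a density implies convergence in total variation [22]. Hence $D_{i,k}\to0$.

We turn to the proof of the key lemma, which has five steps.

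*(i) Reduction to blocks.* Let $I$ be a set of $M\ge2$ consecutive labels containing neither $1$ nor $n$. Freeze the points outside $I$ and the sum of the points in $I$. The remaining configurations form a bounded convex set $\Omega$ of dimension $M-1$. We call the probability measure $\mu$ on $\Omega$ with density proportional to $\Delta$ a *block measure*. Let $z$ be the unique maximizer of $\Delta$ on $\Omega$, frozen points included, and let $\sigma_i=z_{i+1}-z_i$. We shall prove that, uniformly over all block measures,
$$
\frac1M\sum_{i\in I}W\big((G_{i+j}/\sigma_i)_{j\ge0}\text{ under }\mu,\ \gamma\big)\to0\qquad(M\to\infty).\tag{10}
$$

To see that this suffices, let $\nu$ be the conditional law of $Y$ given the frozen data. Its density $f$ with respect to $\mu$ is proportional to $e^V$. Since $\mu$ is log-concave, it satisfies [23]
$$
\int|f-1|\,d\mu\le C\,{\rm diam}(\Omega)\int|\nabla f|\,d\mu,
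$$
where the gradient is taken along $\Omega$. Let $\ell_I$ be the distance between the two neighbors of the block, and let $b_I=\sum_{i,i+1\in I}|\partial_{i+1}V-\partial_iV|$. Then ${\rm diam}(\Omega)\le\sqrt M\ell_I$. Because the sum is frozen, $|\nabla f|\le\sqrt Mb_If$. Thus $d_{\rm TV}(\nu,\mu)\le CM\ell_I\int b_I\,d\nu$. Since $d_{\rm TV}\le\sqrt{d_{\rm TV}}$, we obtain
$$
E\,d_{\rm TV}(\nu,\mu)\le(CM\,E\ell_I\,Eb_I)^{1/2}.
$$
Sum this over disjoint blocks covering all but $O(M)$ labels. As $\sum_I\ell_I\le2(Y_n-Y_1)$, the Cauchy–Schwarz inequality and (5) make the sum $o(n)$ for fixed $M$. Now give $\Lambda$ the law of $\sigma_i$ and use the convexity of $W$. The lemma follows from (10) on letting $n\to\infty$ and then $M\to\infty$.

*(ii) The maximizer is locally a lattice.* Consider any sequence of block measures, with labels $i$ whose distance from the complement of $I$ tends to infinity. Put $\zeta_j=(z_{i+j}-z_i)/\sigma_i$. We claim that
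$$
\zeta_j\to j\ \text{ for each }j,\qquad\sum_{j\ne0}\zeta_j^{-2}\to\frac{\pi^2}3,\tag{11}
$$
where the sum includes the frozen points. We follow Stieltjes in turning the equilibrium equations into a differential equation; compare also [24].

The sum $\sum_{j\ne l}(\zeta_l-\zeta_j)^{-1}$ has the same value $\lambda$ at every unfrozen point $\zeta_l$. Subtracting two consecutive equations gives
$$
\frac2{(\zeta_{l+1}-\zeta_l)^2}=\sum_{j\ne l,l+1}\frac1{(\zeta_j-\zeta_l)(\zeta_j-\zeta_{l+1})}.
$$
All terms are positive. Those with $j=l-1$ and $j=l+2$ show that each neighboring gap is at least $(\zeta_{l+1}-\zeta_l)/3$. The equation for $l=0$ then gives $\sum_{j\ne0}\zeta_j^{-2}\le9$.

Pass to a subsequence along which this sum and every $\zeta_j$ converge. The limits, again written $\zeta_j$, are distinct and tend to $\pm\infty$ with $j$. Write the limit of the sum as $a+\sum_{j\ne0}\zeta_j^{-2}$, with $a\ge0$. The functions $\lambda+\sum_j(\zeta_j-\xi)^{-1}$ of the finite systems converge, locally uniformly off the poles, to
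$$
w(\xi)=a\xi-\frac1\xi+\sum_{j\ne0}\frac{\xi}{\zeta_j(\zeta_j-\xi)}.
$$
By the equilibrium equations, the Laurent series of $w$ at each pole has no constant term. Hence $Q=w'-w^2$ is entire, and
$$
Q(\zeta_l)=3\Big(a+\sum_{j\ne l}(\zeta_j-\zeta_l)^{-2}\Big)>0.
$$

For $\xi=re^{\sqrt{-1}\,\alpha}$ we have $|\zeta_j-\xi|\ge|\zeta_j\sin\alpha|$, so $|Q(\xi)|\le Cr^2/\sin^2\alpha$ for $r\ge1$. The function $|Q|^{1/4}$ is subharmonic and $|\sin\alpha|^{-1/2}$ is integrable. The Poisson integral over the circle of radius $2r$ therefore gives $|Q|\le Cr^2$. So $Q$ is a real polynomial of degree at most two.

Along the imaginary axis $w(\xi)/\xi\to a$ and $w'$ stays bounded, so the coefficient of $\xi^2$ is $-a^2$. But $Q$ is positive at points tending to both $+\infty$ and $-\infty$. Hence $a=0$ and $Q=q^2$ is a positive constant. The equation $w'=w^2+q^2$ gives $w=-q\cot q\xi$, and $\zeta_1=1$ gives $q=\pi$. This proves (11).

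*(iii) Local limits.* Let $\psi(r)=r+r^{-1}-2$ and $r_{ij}=(Y_j-Y_i)/(z_j-z_i)$. Since $\Delta$ vanishes on $\partial\Omega$ and $\nabla\log\Delta(z)$ is normal to $\Omega$, integration by parts gives
$$
E_\mu\sum_{i<j}\psi(r_{ij})
=E_\mu\big[(\nabla\log\Delta(z)-\nabla\log\Delta(Y))\cdot(Y-z)\big]=M-1.\tag{12}
$$
Take any sequence of block measures with $M\to\infty$, and mark an arbitrary deterministic subset of each block. Choose $i$ uniformly in $I$. Put $u_j=(Y_{i+j}-Y_i)/\sigma_i$, and let $\chi_j$ be the indicator that $i+j$ is marked. By (11) and (12), each gap $g_j=u_{j+1}-u_j$ is tight in $(0,\infty)$. In any subsequential limit $(u,\chi)$, the sequence $(g_j,\chi_j)_{j\in{\bf Z}}$ is stationary, because $\sigma_{i+1}/\sigma_i\to1$ in probability. By Fatou's lemma,
$$
\sum_{j\ge1}E\psi(u_j/j)\le1.\tag{13}
$$
In particular, $u_j/j\to1$ almost surely as $|j|\to\infty$.

For $K\ge2$ let $J=\{1,\dots,K\}$ and $v_j=u_j-K^{-1}\sum_{l\in J}u_l$. We claim that in the limit, given $\chi$ and $(v_j)_{j\notin J}$, the vector $v_J=(v_l)_{l\in J}$ has density
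$$
p(v_J)\propto\Delta(v_J)\prod_{j\notin J}\Big[\prod_{l\in J}\Big(1-\frac{v_l}{v_j}\Big)\Big]\tag{14}
$$
on the set $\{v_0<v_1<\dots<v_{K+1},\ \sum_Jv_l=0\}$. Before the limit this holds whenever $i+J\subset I$. Because $\sum_Jv_l=0$, the linear term in the logarithm of each bracket vanishes. Dropping the brackets with $|j|>R$, where $R>K$, therefore changes the conditional law in total variation by at most
$$
C_K\,u_{K+1}^2\sum_{|j|>R}u_j^{-2},
$$
with $C_K$ depending only on $K$.

For the limit sequence this error tends to zero as $R\to\infty$. Before the limit, $u_j=r_{i,i+j}\zeta_j$, and $\sup_jr_{ij}^{-1}\le2+\sum_{j\ne i}\psi(r_{ij})$ has mean at most $4$. So by (11) the error tends to zero in probability as $M\to\infty$ and then $R\to\infty$. The truncated conditional law depends continuously on finitely many coordinates. Invariance under resampling by (14) thus passes to the limit, which proves the claim.

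*(iv) All local limits coincide.* Let $p,p'$ be compactly supported Lipschitz probability densities on ${\bf R}^d$, and let $(v,v')$ be their optimal coupling for the quadratic cost. Then
$$
E\big[(\nabla\log p'(v')-\nabla\log p(v))\cdot(v-v')\big]\le0.\tag{15}
$$
Indeed, $v'=\nabla\Phi(v)$ for a convex Lipschitz function $\Phi$, whose almost everywhere defined Hessian has determinant $T=p(v)/p'(v')$ [25]. The distributional Laplacian of $\Phi$ dominates the trace of this Hessian, which is at least $dT^{1/d}$. Thus $E[\nabla\log p(v)\cdot v']\le-d\,ET^{1/d}$. Symmetrically, $E[\nabla\log p'(v')\cdot v]\le-d\,ET^{-1/d}$. The other two terms of (15) each equal $d$, and $T^{1/d}+T^{-1/d}\ge2$.

Let $(u,\chi)$ be a limit as in (iii), and let $u'$ be an independent sample of any such limit. Condition on $\chi$ and $(v_j,v_j')_{j\notin J}$, and resample $v_J,v_J'$ from the optimal coupling of their laws (14). This coupling is unique, and so depends measurably on the conditioning. The pair $(u,\chi)$ keeps its law. The sequence $u'$ keeps its law and remains independent of $\chi$.

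Write $d_j=v_j-v_j'$ and expand the scalar product in (15). A pair $i<j$ in $J$ contributes $\psi((u_j-u_i)/(u_j'-u_i'))\ge0$. A pair $i\in J$, $j\notin J$ contributes
$$
\frac{d_i(d_i-d_j)}{(v_i-v_j)(v_i'-v_j')}
\ \ge\ \frac{d_j(d_i-d_j)}{(v_i-v_j)(v_i'-v_j')}
\ \ge\ -|d_j|\,\Big|\frac1{u_i'-u_j'}-\frac1{u_i-u_j}\Big|.\tag{16}
$$
Here the sum over $i$ is taken before the sum over $j$.

Let $s_{ij}=(u_j-u_i)/(j-i)$, define $s_{ij}'$ likewise, and put $\Psi_{ij}=\psi(s_{ij})+\psi(s_{ij}')$. By (13), $E\Psi_{ij}=c_{|i-j|}$ with $\sum_lc_l\le2$. Both $|r-1|$ and $|r^{-1}-1|$ are at most $\psi(r)+\sqrt{\psi(r)}$. So both $|s_{ij}-s_{ij}'|$ and $|1/s_{ij}-1/s_{ij}'|$ are at most $\Psi_{ij}+\sqrt{2\Psi_{ij}}$.

Fix $0<\varepsilon<1$, and let $A$ be the event that $|d_j|\le\varepsilon(K+|j|)$ for all $j\notin J$. It is determined by the conditioning. Also $P(A)\to1$ as $K\to\infty$, since $u_j/j\to1$ and $u_j'/j\to1$. For $j\notin J$ put $\eta_j={\bf 1}_A|d_j|/(K+|j|)$. From $d_j=K^{-1}\sum_{i\in J}(j-i)(s_{ij}-s_{ij}')$ we get
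$$
\eta_j\le\varepsilon,\qquad\eta_j^2\le\frac6K\sum_{i\in J}\Psi_{ij}.\tag{17}
$$
Keeping only the nearest neighbors within $J$, (15) and (16) give
$$
E\Big[{\bf 1}_A\sum_{i=1}^{K-1}\psi(g_i/g_i')\Big]
\le\sum_{i\in J,\,j\notin J}\frac{K+|j|}{|i-j|}\,E\big[\eta_j(\Psi_{ij}+\sqrt{2\Psi_{ij}})\big].\tag{18}
$$

At most $2l$ of these pairs have $|i-j|=l$, and $E\eta_j^2\le12/K$. By the Cauchy–Schwarz inequality, the terms with $|j|\le2K$ contribute at most
$$
C\varepsilon K+C\sqrt K\sum_{l\le3K}\sqrt{c_l}=C\varepsilon K+o(K),
$$
where we used the summability of $c_l$. For $|j|>2K$ the prefactor in (18) is at most $3$, and $\eta_j\sqrt{2\Psi_{ij}}\le\eta_j^2+\Psi_{ij}$. By (17), these terms contribute at most $CK\sum_{l>K}c_l=o(K)$. Since $\varepsilon$ is arbitrary,
$$
\frac1K\sum_{i=1}^{K-1}E\min\{1,|\log(g_i/g_i')|\}\to0.
$$
Average over shifts in $J$ and use the stationarity of $(g,\chi)$ and of $(g',\chi)$. For every $\rho$-Lipschitz function $f$ we obtain
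$$
E[\chi_0f(g)]=E[\chi_0]\,E[f(g')].\tag{19}
$$

Marking all labels shows that the gaps of all local limits have one law, that of a sequence $\gamma^*$, say. Next, mark those $i$ at which $E_\mu f((G_{i+j}/\sigma_i)_{j\ge0})-Ef(\gamma^*)$ has a given sign. Then (19) shows that the average over $i\in I$ of the absolute value of this difference tends to zero. A countable family of such $f$ determines weak convergence. Hence (10), and with it the lemma, holds with $\gamma^*$ in place of $\gamma$.

*(v) Identification of the limit.* The GOE itself satisfies (5), both factors being $O(\sqrt n)$. Let $0\le f\le1$ be a $\rho$-Lipschitz function depending only on finitely many ratios of gaps, and let $f_i$ be its value at the $i$th GOE eigenvalue. By (iv), $n^{-1}\sum_iEf_i\to Ef(\gamma^*)$. On the other hand,
$$
\frac1n\sum_if_i=\int_{\bf R}\sum_if_i\,{\bf 1}\{0\le\sqrt n\,Y_i-ne\le1\}\,de.
$$
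By the convergence to ${\rm Sine}_1$, the expectation of the integrand has lower limit at least $Ef(\gamma)$ times the semicircle density at $e$. Fatou's lemma gives $Ef(\gamma^*)\ge Ef(\gamma)$, and applying this to $1-f$ gives equality. So $\gamma^*$ and $\gamma$ have the same law of ratios. Each sequence has average one almost surely, and is therefore determined by its ratios. Thus $\gamma^*$ and $\gamma$ have the same law, and the key lemma is proved. We have also shown that (13) holds for $S_j$.

Finally we prove the lower bound (3). We first show that
$$
\#\{i:m_i\ge\theta/2\}\ge\theta n/4.\tag{20}
$$
By the monotonicity of gaps we may truncate every initial gap at one, so that $x_n-x_1=\theta n$. A drift $h>0$ given to the rightmost Brownian motion increases the probability of not meeting. By the Cameron–Martin formula, $Ee^{h(Y_n-x_n)-h^2/2}\ge1$, and letting $h\to0$ gives $EY_n\ge x_n$. Likewise $EY_1\le x_1$. Hence $\sum_im_i\ge\theta n$.

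To bound a single $m_i$, enlarge the $i$th initial gap to one and send all the others to infinity. The pair becomes isolated, and its gap is a Brownian motion of variance $2$, started at one and conditioned to stay positive up to time one. By optional stopping, its final mean is the reciprocal of the survival probability. Thus
$$
m_i\le1/{\rm erf}(1/2)<2.
$$
The labels with $m_i<\theta/2$ account for at most $\theta n/2$ of the sum, and (20) follows.

Next we find a statistic that separates the two laws at these labels. Choose a smooth $\varphi\not\equiv0$, supported in $[\frac14,\frac34]$ and symmetric about $\frac12$, with $|\varphi'|\le1$. Then $\sum_{j=0}^k\varphi'(j/k)=0$. Put
$$
L_k=\frac1k\sum_{j=0}^k\varphi'(j/k)\,S_j,
$$
which is a function of $\gamma_0,\dots,\gamma_{k-1}$. By (13), $\sum_j(S_j-j)^2/j^2<\infty$ almost surely. Kronecker's lemma gives $k^{-2}\sum_{j=1}^k(S_j-j)^2\to0$.

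Under the measure $d\hat P=\gamma_0\,dP$, the points $S_j-U\gamma_0$, with $U$ independent and uniform on $[0,1]$, form the stationary process ${\rm Sine}_1$. For large $k$ only $0\le j\le k$ contribute to the sum in (2). Taylor's formula gives
$$
\sum_j\varphi\Big(\frac{S_j-U\gamma_0}k\Big)=L_k+\alpha_k+o(1)\quad\text{almost surely},
$$
with deterministic $\alpha_k$. By (2), a deterministic shift of $L_k$ converges under $\hat P$ to a nondegenerate Gaussian law. Since $P$ is absolutely continuous with respect to $\hat P$, there are $r>0$ and $k_0$, depending only on $\varepsilon$, such that
$$
\sup_{a\in{\bf R}}P(|L_k-a|\le r)\le\varepsilon/2\qquad(k\ge k_0).\tag{21}
$$

The same function of $(G_i,\dots,G_{i+k-1})/m_i$ equals $(km_i)^{-1}\sum_j\varphi'(j/k)Y_{i+j}$. If $m_i\ge\theta/2$, then (6) bounds its variance by $4/(k\theta^2)$. Take $K_\varepsilon=\max\{k_0,8/(\varepsilon r^2)\}$. For $k\ge K_\varepsilon\theta^{-2}$, this variable lies within $r$ of its mean with probability at least $1-\varepsilon/2$. Comparison with (21) gives $D_{i,k}\ge1-\varepsilon$. At most $k$ of the labels in (20) exceed $n-k$, so (3) is proved.

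If $\theta$ stays bounded below along a subsequence, then (3) with $\varepsilon=1/2$ and one fixed large $k$ keeps the average in (4) bounded below. This proves the necessity in (4) and completes the proof of the theorem.

To summarize, the GOE law of [3] persists locally, at almost every walker, exactly when almost all initial gaps are small compared with $\sqrt t$. The obstruction is that linear functions of the end points fluctuate no more than they do for independent Brownian motions, whereas the GOE has larger fluctuations at long wavelengths. The convergence is proved for windows of fixed length, without a rate, and it may fail at $o(n)$ labels. We have not shown that the order $\theta^{-2}$ in (3) is optimal. It would be interesting to decide this, and to obtain the corresponding criterion for lattice walkers.
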